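# The Input/Output Complexity of Sparse Matrix Chain Multiplication

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study products of three or more sparse matrices over a semiring, in the I/O model with memory size $M$ and block size $B$. Let each factor have at most $N$ nonzero entries, and the product at most $Z$. For two factors, Pagh and Stöckel showed that internal memory saves a factor of $\sqrt M$ over $N\sqrt Z/B$ I/Os. Longer chains need essentially no more arithmetic than two factors do, and we ask whether this saving survives.

For three factors we determine the I/O complexity for all values of the parameters, up to polylogarithmic factors. When $M\le N=Z$ it is
$$\tilde\Theta\left(\frac1B\min\left\{N^{3/2},\ \frac{N^{13/8}}{\sqrt M},\ \frac{N^2}{M}\right\}\right).$$
For long chains the saving disappears. If $M,\sqrt Z\le N^{1-\varepsilon}$, then some chains of $O(1/\varepsilon)$ factors require $\tilde\Omega(N\sqrt Z/B)$ I/Os, which is also sufficient.

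The upper bounds allow cancellation of terms and need no knowledge of $Z$. The lower bounds cover all semiring algorithms, including those that fuse multiplications, recompute values, or choose a different order of multiplication for each term.

## 1 Introduction

Sparse matrices are often multiplied several at a time. Coarsening in algebraic multigrid is a triple product, and a database query that joins relations along a path and aggregates over the inner attributes is a chain product. The intermediate products in such a computation can be much larger than both the input and the output.

As far as arithmetic is concerned, this difficulty has been overcome. In terms of the input size $N$ and the output size $Z$, a chain of any fixed length can be multiplied with $O(N\sqrt Z)$ semiring operations, the same as for two factors [13]. For two factors, Pagh and Stöckel [16] showed that these operations can be arranged to use $\tilde O(N\sqrt Z/(B\sqrt M))$ I/Os. It is natural to expect the same of longer chains.

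We show that this expectation fails already for three factors, and we find the correct bound. Measured by data movement, three factors are polynomially harder than two. For long chains, only a memory that holds nearly the whole input is of any help.

### 1.1 Preliminaries

We write $\mathrm{nnz}(A)$ for the number of nonzero entries of a matrix $A$ over a semiring. Multiplication need not be commutative, and nonzero terms may sum to zero. An *elementary product* of $PQ$ is a term $P_{iu}Q_{uj}$ with both entries nonzero. The notations $\tilde O,\tilde\Omega,\tilde\Theta$ hide factors polylogarithmic in $N$, and $f\lesssim g$ means $f=\tilde O(g)$. Logarithms are to base 2.

**External memory model.** We use the model of Aggarwal and Vitter [2]. Internal memory holds $M$ words, and an I/O moves a block of $B$ words to or from disk. We assume that $N\ge B$ and that $M/B$ is a sufficiently large integer. To shorten formulas, we say that an algorithm using $t/B$ I/Os has *cost* $t$. Sorting $n$ items, for $B\le n\le N^{O(1)}$, has cost $\tilde O(n)$.

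As in [16], a word holds one semiring element and its coordinates. Semiring elements are abstract: an algorithm has the constants 0 and 1, and can copy, add, multiply and test for equality. It must work over every semiring. We call this the *semiring I/O model*. Our upper and lower bounds both allow equality tests.

**The problem we solve.** The input is a constant number $k$ of matrices $A_1,\dots,A_k$, each given on disk as a list of at most $N$ nonzero entries. After renaming indices by sorting, all dimensions are at most $N$. We must write the nonzero entries of $A_1\cdots A_k$ to disk. Their number is at most $Z$, where $1\le Z\le N^2$. (In [16] an output entry may be emitted without being written. We charge for writing it.)

### 1.2 Related work

Hong and Kung [12] determined the I/O complexity of dense matrix multiplication over semirings. Pagh and Stöckel [16] extended this to two sparse factors. With the output written to disk, their bound is $\tilde\Theta((N+Z+N\sqrt{Z/M})/B)$.

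Greiner and Jacob [10] treat a sparse matrix times a dense one. Their lower bounds use matrices without small dense submatrices, and so do ours. Ballard et al. [6] bound the communication for products of two random sparse matrices. Dinh et al. [8] derive instance-specific bounds from entropy inequalities, for schedules of a fixed set of elementary products. Zhang et al. [17] consider the I/O cost of chains of dense matrices.

Sparse chains have been studied as database queries, with $Z$ counting the output positions that receive a nonzero term. Hu and Yi [14] give massively parallel algorithms, and prove optimality for two factors. Deep et al. [7] obtain time $O(N\sqrt Z)$ for three factors, and Hu [13] obtains it for all chains, with a matching semiring lower bound. These algorithms split the input by degree and multiply different parts in different orders, an idea that goes back at least to Alon, Yuster and Zwick [5]. We use it as well.

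These results leave the I/O complexity of three factors between the two-factor lower bound and the bound $\tilde O(N\sqrt Z/B)$, which needs only sorting. Applying the algorithm of [16] twice does not close the gap, since $A_1A_2$ and $A_2A_3$ can both have $\Omega(N^2)$ nonzero entries when $Z=N$. We know of no earlier tight I/O bound for sparse chains.

To handle an unknown output pattern we adapt the *output densification* of Abboud et al. [1], which was developed for rings in the RAM model. Graia [9] gives a deterministic recovery scheme for rings. Those papers aim at fast matrix multiplication, which uses subtraction and lies outside our model.

### 1.3 New results

Define
$$\tau=\min\left\{\frac NM,\ \Big(\frac{N\sqrt Z}{M}\Big)^{1/3},\ \sqrt Z\right\}+\min\left\{\frac ZM,\ \frac{Z^{5/8}}{\sqrt M},\ \sqrt Z\right\}.$$

**Theorem 1.** *There is an algorithm in the semiring I/O model that, without being given $Z$, with probability at least $1-1/N$ computes $A_1A_2A_3$ using $\tilde O((N+Z+N\tau)/B)$ I/Os.*

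Our second result shows that this bound is optimal throughout the parameter space.

**Theorem 2.** *For all $N$, $Z\le N^2$, $M$ and $B$ there are matrices $A_1,A_2,A_3$, each with at most $N$ nonzero entries and with $\mathrm{nnz}(A_1A_2A_3)\le Z$, on which every correct execution in the semiring I/O model uses $\tilde\Omega((N+Z+N\tau)/B)$ I/Os.*

For $Z=N$ the costs compare as follows.

| Memory size | Two factors [16] | Three factors |
|---|---|---|
| $M\le N^{1/4}$ | $N^{3/2}/\sqrt M$ | $N^{3/2}$ |
| $N^{1/4}\le M\le N^{3/4}$ | $N^{3/2}/\sqrt M$ | $N^{13/8}/\sqrt M$ |
| $N^{3/4}\le M\le N$ | $N^{3/2}/\sqrt M$ | $N^2/M$ |

In general, memory gives no saving for three factors when $M\le\max\{N/Z,Z^{1/4}\}$. In particular, it gives none for any $Z$ when $M\le N^{1/5}$. With more factors this range covers almost all memory sizes.

**Theorem 3.** *For every $0<\varepsilon<1$ there is $k_0=O(1/\varepsilon)$ with the following property. For every constant $k\ge k_0$, and for $M,\sqrt Z\le N^{1-\varepsilon}$, the I/O complexity of multiplying $k$ matrices in the semiring I/O model is $\tilde\Theta(N\sqrt Z/B)$.*

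The upper and lower bounds in Theorem 3 hold in the same sense as in Theorems 1 and 2. The order $1/\varepsilon$ of $k_0$ is optimal. We do not determine the full dependence on $M$ for each individual $k\ge4$.

**Paper structure.** Section 2 reduces the problem to products whose output lies in a small rectangle. Section 3 gives the algorithms. Section 4 proves the lower bounds, first for three factors and then for long chains.

## 2 Matrix output compression

A chain has *area* $ab$ if $A_1$ has $a$ rows and $A_k$ has $b$ columns. The following lemma lets us replace output size by area. It combines the isolation and refinement steps of [1] with random 0/1 sketches as in [16], and it uses no subtraction.

**Lemma 1.** *Suppose that chains of $k$ factors with at most $N$ nonzero entries each, and of area at most $Y$, can be multiplied deterministically at cost $f(Y)$. Then, with probability at least $1-1/N$, an arbitrary chain can be multiplied at cost $\tilde O(N+Z+f(8Z))$, without knowledge of $Z$.*

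*Proof.* Let $X=A_1\cdots A_k$. A *merging matrix* is a 0/1 matrix $G$ with at most one 1 in each row. The matrix $A_kG$ has at most $N$ nonzero entries and can be computed by sorting. Hence $XG$ is again the product of a chain of the same kind.

*Computing entries at known positions.* Suppose we have a set $S$ of at most $2Z$ positions that contains the support of $XG$. For each power of two $s$, let $I$ be the set of rows with more than $s/2$ and at most $s$ positions in $S$. Then $|I|\le4Z/s$.

Send each column of $XG$ independently to one of $2s$ random buckets, and let $H$ be the corresponding merging matrix. The rows of $XGH$ in $I$ are the product of a chain of area at most $8Z$, which we compute. Consider a position $(i,j)\in S$ with $i\in I$. With probability at least $1/2$, no other position of $S$ in row $i$ shares its bucket. In that case the computed entry equals $[XG]_{ij}$. Such positions are recognized by sorting $S$. Thus $O(\log N)$ repetitions for each $s$ give all of $XG$ with high probability.

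*Finding the positions.* Pad the number of columns to a power of two. Let $S_t$ be the set of pairs $(i,K)$ such that $K$ is a dyadic interval of $2^t$ columns in which row $i$ of $X$ has a nonzero entry. Then $|S_t|\le Z$, and $S_0$ is the support of $X$.

Let $G$ keep each column independently with probability $1/2$, and add up the kept columns in each interval of length $2^t$. The support of $XG$ is contained in $S_t$. Conversely, let $j\in K$ have $X_{ij}\ne0$, and fix the choices for all other columns. The two possible values of $[XG]_{iK}$ have the form $y$ and $y+X_{ij}$, and they cannot both be zero. So with high probability $S_t$ is the union of the supports of $XG$ over $O(\log N)$ independent choices of $G$.

At the top level $XG$ is a single column. We compute it by $k$ matrix–vector products, each of cost $\tilde O(N)$ by sorting. At a lower level, the halves of the pairs in $S_{t+1}$ form a superset of $S_t$ of size at most $2Z$, so the first part of the proof computes $XG$. Once $S_0$ is known, we apply the first part with $G$ the identity.

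There are polylogarithmically many steps, each of cost $\tilde O(N+Z+f(8Z))$. A union bound over $N^{O(1)}$ events gives the success probability. ∎

## 3 Cache-aware upper bound

In Sections 3.1–3.3 the output is an $a\times b$ matrix, and $Z$ denotes the area $ab$. Here and in Section 4 we abbreviate
$$\theta=Z^{1/4},\qquad x=N/M,\qquad y=Z/M,$$
so that
$$\tau=\min\{x,\ \theta^{2/3}x^{1/3},\ \theta^2\}+\min\{y,\ \sqrt{\theta y},\ \theta^2\}.$$
When describing algorithms we allow $O(M)$ words of memory. Scaling $M$ by a constant removes this allowance.

### 3.1 Products of two matrices

We need two standard methods, in a form that allows factors of unequal size.

**Lemma 2.** *Let $P$ have $a$ rows and at most $N_1$ nonzero entries, and let $Q$ have $b$ columns and at most $N_2$ nonzero entries, where $N_1,N_2\ge B$. Then $PQ$ can be computed*

*(a) at cost $\tilde O(N_1+N_2+F)$, where $F$ is the number of elementary products;*

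*(b) at cost $\tilde O(N_1+N_2+ab+R)$, where $R=\sqrt{N_1N_2ab/M}$.*

*Proof.* For (a), sort both matrices by the inner index and list the elementary products. Then sort these by output position and add.

For (b), we have $F\le\min\{N_1b,N_2a\}$. If this minimum is at most $R$, use (a). Otherwise $\alpha=N_2a/R$ and $\beta=N_1b/R$ both exceed 1, and $\alpha\beta=M$. Cut the output into tiles of about $\alpha\times\beta$ positions. If $ab\le M$, use a single tile. If $ab>M$ and $\alpha>a$, use the shape $a\times(M/a)$ instead, and symmetrically if $\beta>b$. There are $O(1+ab/M)$ tiles.

Sort each row strip of $P$ and each column strip of $Q$ by the inner index. A tile is accumulated in memory during one simultaneous scan of its two strips. The scans cost $O(N_1\lceil b/\beta\rceil+N_2\lceil a/\alpha\rceil+ab)$, which is within the bound. ∎

### 3.2 Algorithms without an intermediate product

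**Lemma 3.** *(a) A chain of any constant length and area $Z$ can be multiplied at cost $\tilde O(N\sqrt Z)$.*

*(b) A chain of three factors and area $Z$ can be multiplied at cost $\tilde O(N+Z+N(x+y))$.*

*Proof.* (a) By symmetry assume $a\le\sqrt Z$. Compute each output row by $k-1$ vector–matrix products. Each costs $\tilde O(N)$ by Lemma 2(a).

(b) We follow the pattern of the output insensitive algorithm in [16]. Give each row of $A_1$ a weight equal to $b$ plus its number of nonzero entries. The total weight is at most $N+Z$. At most $x+y$ rows have weight above $M$, and we treat each of them as in (a). Pack the other rows into $O(1+x+y)$ groups of weight at most $2M$.

For each group, keep its rows of $A_1$ and its rows of the output in memory. Scan $A_2$ by columns and $A_3$ by rows, in step. Column $v$ of $A_2$ gives the group's part of column $v$ of $A_1A_2$. We multiply this by row $v$ of $A_3$, add the result to the output, and discard the column. The scan costs $O(N)$ per group. ∎

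### 3.3 Computing a balanced order

**Lemma 4.** *A chain of three factors and area $Z$ can be multiplied at cost*
$$\tilde O\big(Z+N(\theta+\theta^{2/3}x^{1/3}+\sqrt{\theta y})\big).$$

*Proof.* Group the nonzero columns of $A_1$ by their number of nonzero entries, into classes $[d_1,2d_1)$ with $d_1$ a power of two. Group the nonzero rows of $A_3$ into classes $[d_2,2d_2)$ in the same way. The product is a sum of $O(\log^2N)$ products, one for each pair of classes, so it suffices to treat one pair. The restricted matrix $A_2$ then has at most $N/d_1$ rows and at most $N/d_2$ columns.

Put $r=a/d_2$ and $s=b/d_1$. Since $(d_1r)(d_2s)=Z$, one of $d_1r$ and $d_2s$ is at most $\theta^2$. If it is $d_1r$, we begin with $P=A_1A_2$. Otherwise we begin with $A_2A_3$, and the analysis is symmetric.

The product $P$ has at most $2d_1N$ elementary products, and its area is at most $rN$. Using the better part of Lemma 2, we compute it at cost
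$$\tilde O\big(N+N\min\{d_1,\ r+\sqrt{rx}\}\big).$$
From $d_1r\le\theta^2$ we get
$$\min\{d_1,r\}\le\theta,\qquad \min\{d_1,\sqrt{rx}\}\le(d_1rx)^{1/3}\le\theta^{2/3}x^{1/3}.$$
The first inequality also gives $\mathrm{nnz}(P)\le2\theta N$. By Lemma 2(b), computing $PA_3$ therefore costs $\tilde O(\theta N+Z+N\sqrt{\theta y})$. ∎

### 3.4 I/O complexity analysis

*Proof (Theorem 1).* First consider a chain of area $Z$.

- If $x,y\le\theta$, then $\tau=x+y$, and we use Lemma 3(b).
- If $\tau\ge\theta^2$, we use Lemma 3(a).
- Otherwise $\theta\le\tau<\theta^2$. The quantity $\theta^{2/3}x^{1/3}$ is at most $\theta$ if $x\le\theta$, and it equals the first minimum in $\tau$ if $x>\theta$. So it is at most $\tau$, and likewise $\sqrt{\theta y}\le\tau$. We use Lemma 4.

In each case the cost is $\tilde O(N+Z+N\tau)$. This bound is nondecreasing in $Z$, and it grows by a constant factor when $Z$ is replaced by $8Z$. Lemma 1 completes the proof. ∎

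Lemmas 1 and 3(a) give the upper bound of Theorem 3 in the same way.

## 4 Lower bound

With two factors, every semiring algorithm must form the same elementary products. With three, the algorithm can choose which products to form, and it need never store them. We therefore count the monomials of the output, and bound how many of them a short phase of the execution can help to produce. Phases are used as in Hong and Kung [12], and parse trees as in Jerrum and Snir [15]. We assume throughout that $N$ is sufficiently large.

### 4.1 Phases and cells

An instance is a graph with layers $V_0,\dots,V_k$. Each edge between $V_{t-1}$ and $V_t$ is a nonzero entry of $A_t$, and carries its own indeterminate. We work in the semiring of commutative polynomials with natural coefficients. This semiring embeds in the nonnegative reals, by choosing algebraically independent values.

A *path* is a sequence $\pi=(v_0,\dots,v_k)$ of vertices $v_t\in V_t$ joined by edges. We call $0,\dots,k$ its *positions*. The monomial of a path is the product of its edges, and an output entry is the sum of the monomials of all paths with given endpoints.

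Fix a correct execution. Whatever its tests and random choices, its additions and multiplications form a straight-line program for these polynomials. A *value* is an input or the result of one operation. Copies count as the same value, and a recomputation creates a new one.

For each path $\pi$ we fix a *parse tree* by tracing its monomial back from the output. At an addition we follow one operand that contains the current monomial. At a multiplication we write the monomial as a product of monomials of the two operands, and follow those that are not 1. The leaves are the $k$ edges of $\pi$.

The *type* of a node is the set $T\subseteq\{1,\dots,k\}$ of factors whose edges lie below it. A position $s$ is on the *boundary* of $T$ if exactly one of $s,s+1$ belongs to $T$. The *label* of the node lists the vertices $v_s$ at its boundary positions.

**Lemma 5.** *A value has the same type and label in all parse trees in which it occurs.*

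*Proof.* Suppose that value $g$ contributes the monomial $m$ to the monomial $m\bar m$ of $\pi$. Let $m'$ be any monomial of $g$. Nothing cancels, so $m'\bar m$ occurs in the same output entry. It is therefore the monomial of a path with the same endpoints as $\pi$. Hence $m'$ uses the same factors as $m$. Each boundary position is an endpoint or is touched by an edge of $\bar m$, so the two paths agree there. Thus all monomials of $g$ determine the same type and label. ∎

Divide the execution into *phases* of $M/B$ I/Os. A *port* of a phase is a value that is in memory at its start or end, or is transferred during it. A phase has at most $3M$ ports.

For positions $s<t$, let $E_{st}$ be the set of pairs $(v_s,v_t)$ that occur in the labels of the ports of a given phase. By Lemma 5,
$$|E_{st}|\le3M.$$
We say that the phase *sees* positions $st$ of a path if the path has $(v_s,v_t)\in E_{st}$.

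A *cell* of a parse tree is a maximal connected set of operations executed in one phase. Its *children* are the nodes outside it whose parents are inside it. The children are inputs or come from earlier phases. The top node of the cell is an output or is needed in a later phase. So the children and the top node are all ports of the phase. The types of the children partition the type of the top node.

We will charge every path to a phase. If no phase receives more than a fraction $\rho$ of the paths, there are at least $1/\rho$ phases, and the cost is
$$\Omega(M/\rho).\tag{1}$$
The last phase may be incomplete. This is harmless, because we apply (1) only when $M\le N$ and $\Omega(N)$ inputs must be read.

### 4.2 Counting paths in sparse graphs

Call a bipartite graph *$p$-sparse* if, for all vertex sets $X$ and $Y$ on opposite sides, the number of edges between them satisfies
$$e(X,Y)\lesssim p|X||Y|+|X|+|Y|.$$
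Every bipartite graph is 1-sparse. Let $L=\lceil3\log N\rceil$.

**Lemma 6.** *Consider a random bipartite graph with at most $N$ vertices on each side. Suppose that, for every $m$, any $m$ given pairs are all edges with probability at most $p^m$. Then the graph is $p$-sparse with probability $1-o(1)$.*

*Proof.* For $m=\lceil6p|X||Y|+L(|X|+|Y|)\rceil$ we have
$$\Pr[e(X,Y)\ge m]\le\binom{|X||Y|}{m}p^m\le2^{-m}\le N^{-3(|X|+|Y|)}.$$
Take a union bound over all nonempty $X$ and $Y$. ∎

Let $\mathcal F$ be a set of tuples of vertices, of length at most four. For a set $S$ of positions, an *$S$-fibre* is a class of tuples that agree on $S$. Let $n_S$ be the number of $S$-fibres, so $n_\emptyset=1$. We write $n_{02}$ for $n_{\{0,2\}}$, and so on. Call $\mathcal F$ *uniform* if, for every $S$, all $S$-fibres have the same size up to a polylogarithmic factor. The next lemma is a simple case of a result of Alon et al. [3].

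**Lemma 7.** *Every nonempty $\mathcal F$ has a uniform subset of size $\tilde\Omega(|\mathcal F|)$.*

*Proof.* Classify each tuple by the sizes of its at most 16 fibres, rounded down to powers of two. There are $\Lambda=O(\log^{16}N)$ classes. Take a largest class, with rounded sizes $\delta_S$. It meets at most $|\mathcal F|/\delta_S$ of the $S$-fibres.

While some $S$-fibre has a positive number of remaining tuples smaller than $\delta_S/(32\Lambda)$, delete those tuples. This deletes at most $|\mathcal F|/(2\Lambda)$ tuples, which is at most half the class. All remaining $S$-fibres have sizes between $\delta_S/(32\Lambda)$ and $2\delta_S$. ∎

In a uniform set, for $S\subseteq S'$, each restriction to $S$ extends to $\tilde\Theta(n_{S'}/n_S)$ restrictions to $S'$. Hence, for any $S$ and $S'$,
$$n_{S\cup S'}\lesssim\frac{n_Sn_{S'}}{n_{S\cap S'}}.\tag{2}$$
Suppose also that the pairs at positions $s,t\notin S$ are edges of a $p$-sparse graph. Applying sparsity inside each $S$-fibre gives
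$$n_{S\cup\{s,t\}}\lesssim p\,\frac{n_{S\cup\{s\}}\,n_{S\cup\{t\}}}{n_S}+n_{S\cup\{s\}}+n_{S\cup\{t\}}.\tag{3}$$

These two inequalities strengthen the classical $M^{3/2}$ bound on the work done in a phase.

**Lemma 8.** *Let $\mathcal F$ be a set of triples, with positions $r,s,t$, such that $n_{rs},n_{st},n_{rt}\lesssim M$. Suppose that the pairs at $rs$ lie in a $p$-sparse graph, and the pairs at $st$ lie in a $q$-sparse graph. Then*
$$|\mathcal F|\lesssim M+\sqrt{pq}\,M^{3/2}.$$

*Proof.* By Lemma 7 we may assume that $\mathcal F$ is uniform. Let $F=|\mathcal F|$. By (2),
$$F\lesssim Mn_{st}/n_s\qquad\text{and}\qquad F\lesssim Mn_{st}/n_t.$$
By (3), $n_{st}\lesssim qn_sn_t+n_s+n_t$. If $n_s$ or $n_t$ is the largest of these terms, then $F\lesssim M$. So assume $n_{st}\lesssim qn_sn_t$.

Inequality (3) with $S=\{t\}$ gives $F\lesssim M+pMn_{st}/n_t$. If the first term is the larger, we are done. Otherwise we multiply by $F\lesssim Mn_{st}/n_s$ and obtain
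$$F^2\lesssim pM^2\frac{n_{st}^2}{n_sn_t}\lesssim pqM^2n_{st}\lesssim pqM^3.\qquad∎$$

### 4.3 Three factors

Let $z=\lfloor\sqrt Z\rfloor$. For an integer $1\le d\le\min\{z,\sqrt N\}$, let $W=\lfloor N/d\rfloor$. Take $|V_0|=|V_3|=z$ and $|V_1|=|V_2|=W$. Each vertex of $V_1$ chooses $d$ distinct neighbours in $V_0$ and $d$ in $V_2$. Each vertex of $V_2$ chooses $d$ distinct neighbours in $V_3$. All choices are uniform and independent.

Each factor has $Wd\in[N/2,N]$ nonzero entries, and the product has at most $Z$. There are exactly $Wd^3=\Theta(Nd^2)$ paths. We fix an outcome with the following two properties.

1. The two outer graphs are $p$-sparse with $p=d/z$, and the middle graph is $q$-sparse with $q=d/W\le2d^2/N$.
2. If $d^2\le z$, then every pair in $V_0\times V_2$ or $V_1\times V_3$ has fewer than $L$ common neighbours.

Property 1 holds with probability $1-o(1)$ by Lemma 6. So does Property 2. A pair of the first kind violates it with probability at most $\binom WL(pq)^L$, and a pair of the second kind with probability at most $\binom dLp^L$. Both are at most $(d^2/z)^L/L!\le1/L!$, and there are at most $2N^2$ pairs.

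A parse tree has three leaves, and hence two branching nodes. This gives four kinds of paths.

- **Fused.** Both branching nodes lie in one cell. Its phase sees $01$, $12$, $23$ and $03$.
- **Left.** They lie in different cells, and the lower one has type $\{1,2\}$. The phase of the lower cell sees $01$, $12$ and $02$. The phase of the upper cell sees $02$, $23$ and $03$.
- **Right.** This is the mirror image, with lower type $\{2,3\}$.
- **Split.** They lie in different cells, and the lower one has type $\{1,3\}$. The top of the lower cell is then a port whose label is the entire path.

Fused paths are always charged to the phase of their branching cell. Split paths are charged to the phase of their lower cell, and a phase receives at most $3M$ of them. The two minima in $\tau$ come from charging the remaining paths to their lower or to their upper cell.

**Lemma 9.** *If $M\le N$ and $Z\le N$, some instance has cost $\tilde\Omega(N\min\{x,\theta^{2/3}x^{1/3},\theta^2\})$.*

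*Proof.* Take $d=\lfloor\min\{x,(zx)^{1/3},z\}\rfloor$, so that $1\le d\le z\le\sqrt N$. This choice gives
$$qM\le2d\qquad\text{and}\qquad pqM\le2.$$
We show that a phase receives $\tilde O(dM)$ paths.

Charge left and right paths to the phase of their lower cell. By Lemma 8, the left paths of one phase have $\tilde O(M+\sqrt{pq}\,M^{3/2})=\tilde O(M)$ distinct triples $(v_0,v_1,v_2)$. Each triple extends to $d$ paths. The same argument applies to right paths, with the triples $(v_1,v_2,v_3)$.

Among the fused paths of one phase, pass to a uniform subset, of size $F$. Applying (2) twice and then (3) gives
$$F\lesssim n_{12}\,\frac{n_{01}}{n_1}\,\frac{n_{23}}{n_2}\lesssim(qn_1n_2+n_1+n_2)\,\frac{n_{01}}{n_1}\,\frac{n_{23}}{n_2}.$$
We have $n_{01},n_{23}\le3M$, and by construction $n_{01}/n_1\le d$ and $n_{23}/n_2\le d$. Hence $F\lesssim qM^2+dM\lesssim dM$.

There are $\Theta(Nd^2)$ paths, so by (1) the cost is $\tilde\Omega(Nd)$. ∎

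**Lemma 10.** *If $M\le N$, some instance has cost $\tilde\Omega(N\min\{y,\sqrt{\theta y},\theta^2\})$.*

*Proof.* Take $d=\lfloor\sqrt z\rfloor$. Then $p=\Theta(1/\theta)$, there are $\Theta(N\theta^2)$ paths, and Property 2 applies. We show that a phase receives $\tilde O(K)$ paths, where
$$K=M+\sqrt p\,M^{3/2}+p^2M^2.$$

Charge left and right paths to the phase of their upper cell. In the triples $(v_0,v_2,v_3)$ of the left paths of one phase, the pairs at $23$ lie in a $p$-sparse graph. The pairs at $02$ lie in a 1-sparse graph. By Lemma 8 there are $\tilde O(M+\sqrt p\,M^{3/2})$ such triples, and each extends to fewer than $L$ paths. Right paths are symmetric.

Among the fused paths of one phase, pass to a uniform subset, of size $F$. Property 2 gives $F\lesssim n_{023}$ and $F\lesssim n_{013}$. By (2),
$$n_{02}\le n_{012}\lesssim\frac{Mn_{01}}{n_1},\qquad F\lesssim n_{013}\lesssim\frac{Mn_{01}}{n_0}.\tag{4}$$
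By (3), $n_{01}\lesssim n_0+n_1+pn_0n_1$. We distinguish cases by the largest of these three terms.

- If it is $n_0$, then (4) gives $F\lesssim M$.
- If it is $n_1$, then (4) gives $n_{02}\lesssim M$. Lemma 8 now applies to the triples $(v_0,v_2,v_3)$, and $F\lesssim n_{023}\lesssim M+\sqrt p\,M^{3/2}$.
- If it is $pn_0n_1$, then (4) gives $n_{02}\lesssim pMn_0$. Inequality (3) with $S=\{0\}$ yields
$$F\lesssim n_{023}\lesssim p\,\frac{n_{02}n_{03}}{n_0}+n_{03}+n_{02}\lesssim p^2M^2+M+n_{02}.$$
Either $F\lesssim K$ or $F\lesssim n_{02}$. In the latter case, multiplying the two bounds in (4) gives $F^2\lesssim M^2n_{01}^2/(n_0n_1)\lesssim pM^3$.

So $F\lesssim K$ in all cases. By (1) the cost is
$$\tilde\Omega\left(\frac{N\theta^2M}{K}\right)=\tilde\Omega\left(N\min\left\{\theta^2,\ \frac{\theta^{5/2}}{\sqrt M},\ \frac{\theta^4}{M}\right\}\right),$$
which is the claimed bound. ∎

*Proof (Theorem 2).* It suffices to give an instance for each summand of the bound. A dense row, a diagonal matrix and a dense column, each with $N$ entries, force cost $\Omega(N)$. Dense factors of shapes $z\times1$, $1\times1$ and $1\times z$ force cost $\Omega(Z)$. If $M>N$, then $N\tau\le N+Z$ and we are done.

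If $M\le N$ and $Z\le N$, Lemmas 9 and 10 give the two minima in $\tau$. If $M\le N<Z$, then $x<y$. The first minimum is then at most the second, because $\sqrt{\theta y}$ is a weighted geometric mean of $y$ and $\theta^{2/3}y^{1/3}$. So Lemma 10 suffices. ∎

### 4.4 Long chains

We now prove the lower bound of Theorem 3. Hidden constants may depend on $\varepsilon$ and $k$, except in the bound $k_0=O(1/\varepsilon)$.

**The instance.** Let $d$, $z$ and $W$ be the largest powers of two not exceeding $N^{\varepsilon/2}$, $\sqrt Z$ and $N/d$, respectively. Then $M,z\le N/d^2<2W/d$, and both $d$ and $z$ divide $W$. Put $\lambda=d^{-1/3}$, and let $w=O(1/\varepsilon)$ be the least integer with $\lambda^w\le1/W$.

Let $c=7w$ and $k=2c+1$. Longer chains are obtained by appending identity matrices, which does not change the polynomials to be computed. The layers $V_0$ and $V_k$ have size $z$, and all other layers are copies of $\mathbb Z_W$. The edges are as follows.

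- Each vertex of $V_1$ has one neighbour in $V_0$, and each vertex of $V_0$ has $W/z$ neighbours. The last factor is built symmetrically.
- The *middle factor*, number $c+1$, joins $V_c$ to $V_{c+1}$. Cut both layers into $d$ equal blocks, and place an independent random perfect matching between every two opposite blocks. Any $m$ given pairs are all edges with probability at most $(\mathrm ed/W)^m$. By Lemma 6 we can fix a $d$-regular outcome that is $(d/W)$-sparse.
- Every other factor is a *circulant*, joining $v$ to $v+s$ for each of $d$ distinct shifts $s$. We choose the shifts so that every nontrivial character of $\mathbb Z_W$ has average at most $\lambda$ in absolute value over them. Random shifts have this property (compare [4]), by a union bound and Hoeffding's inequality for sampling without replacement [11].

Each factor has at most $N$ nonzero entries, and the product has at most $Z$.

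In a uniformly random path, $v_1,\dots,v_{k-1}$ is a random walk with uniform marginals. Let $P_{ab}$ be its doubly stochastic transition matrix from position $a$ to position $b$, and let $J$ be the all-ones matrix. If $\ell$ circulants lie between $a$ and $b$, then in the spectral norm
$$\|P_{ab}-J/W\|\le\lambda^\ell.\tag{5}$$
In particular, the entries of $P_{ab}$ are at most $1/W+\lambda^\ell$.

Now suppose $a\le c<b$. For vectors $f,g\in[0,1]^W$ with $\|f\|_1,\|g\|_1\le3M$, we claim that
$$f^{T}P_{ab}\,g\lesssim(\|f\|_1+\|g\|_1)/d.\tag{6}$$
To see this, apply the steps before the middle factor to $f$, and the steps after it to $g$. This preserves the sums of the vectors and keeps their entries in $[0,1]$. Use the resulting entries as independent inclusion probabilities for random sets $X$ and $Y$. The left side of (6) is the expectation of $e(X,Y)/d$ in the middle graph. By sparsity it is $\tilde O(\|f\|_1\|g\|_1/W+(\|f\|_1+\|g\|_1)/d)$, and $M/W<2/d$ gives (6).

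**Choosing a phase.** We charge a path to the phase in which its middle edge is first combined with one of its end edges.

**Lemma 11.** *For every path there are a phase and positions*
$$1\le a=a_0<a_1<\dots<a_r=b\le k-1,\qquad a\le c<b,$$
*such that the phase sees $a_{t-1}a_t$ for all $t$, and also sees one of the following: (i) $0a$ and $0b$; (ii) $ak$ and $bk$; (iii) $0a$ and $bk$.*

*Proof.* Take the lowest cell whose top type $T$ contains $c+1$ and at least one of $1$ and $k$. The child containing $c+1$ contains neither $1$ nor $k$.

If $1\in T$, the child containing $1$ omits $c+1$. Its boundary therefore includes $0$ and some $a\in[1,c]$. If also $k\notin T$, the boundary of $T$ includes $0$ and some $b\in[c+1,k-1]$, which gives (i). The case $k\in T$, $1\notin T$ gives (ii) by symmetry. If $T$ contains both $1$ and $k$, the children containing them give (iii).

The types of the children, together with the complement of $T$, partition the factors. Let $a_0,\dots,a_r$ be all positions $s\in[a,b]$ at which factors $s$ and $s+1$ lie in different parts. These include $a$ and $b$. The factors between two consecutive such positions lie in a single part. Both positions are therefore on the boundary of the same child, or both are on the boundary of $T$. So the phase sees them. ∎

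*Proof (Theorem 3).* Let $\rho=M/(zWd)$. We show that a random path is charged to a given phase with probability $\tilde O(\rho)$. By (1) the cost is then $\tilde\Omega(zWd)=\tilde\Omega(N\sqrt Z)$. Note that $M/W^2\le2\rho$.

There are only constantly many choices for the positions and the alternative in Lemma 11, so fix one. Let $\ell_t$ be the number of circulants between $a_{t-1}$ and $a_t$.

*Case 1: some $\ell_t\ge w$.* By (5), each pair of vertices at positions $a_{t-1}a_t$ occurs with probability at most $2/W^2$. The phase sees at most $3M$ pairs, so the probability is $O(M/W^2)=O(\rho)$.

*Case 2: all $\ell_t<w$, and $b-a>6w$.* Let $Q_t$ be $P_{a_{t-1}a_t}$ with all entries outside $E_{a_{t-1}a_t}$ replaced by zero. Put $\eta=\lambda^{\ell_t}>1/W$, so that the entries of $Q_t$ are at most $2\eta$. We claim that $\|Q_t\|=O(\eta^{1/3})$.

Call a row or column *heavy* if it has more than $\eta^{-1/3}$ nonzero entries. The part of $Q_t$ in the non-heavy rows has row sums at most $2\eta^{2/3}$ and column sums at most 1. Its norm is therefore at most $\sqrt2\,\eta^{1/3}$. The same holds for the non-heavy columns. There are at most $3M\eta^{1/3}$ heavy rows, and at most that many heavy columns. By (5), the submatrix of $P_{a_{t-1}a_t}$ on these has norm at most $3M\eta^{1/3}/W+\eta=O(\eta^{1/3})$. The sum of these three nonnegative matrices dominates $Q_t$ entrywise, which proves the claim.

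Since $\sum_t\ell_t=b-a-1\ge6w$, the probability that the phase sees all consecutive pairs is
$$\frac1W\mathbf 1^TQ_1\cdots Q_r\mathbf 1\le\prod_t\|Q_t\|=O(\lambda^{2w})=O(W^{-2})=O(\rho).$$

*Case 3: $b-a\le6w$.* At least $w$ circulants lie before position $a$, and at least $w$ lie after position $b$. Given $v_a$ and $v_b$, the endpoints $v_0$ and $v_k$ are independent. By (5), each takes any particular value with probability at most $2/z$.

In alternative (i), for each $i\in V_0$ let $f_i$ and $g_i$ be the indicator vectors of the vertices paired with $i$ in $E_{0a}$ and in $E_{0b}$. Then $\sum_i(\|f_i\|_1+\|g_i\|_1)\le6M$. By (6), the probability is at most
$$\frac2{zW}\sum_if_i^TP_{ab}\,g_i\lesssim\frac M{zWd}=\rho.$$
Alternative (ii) is symmetric.

In alternative (iii), let $f(v)$ be the fraction of $V_0$ paired with $v$ in $E_{0a}$. Let $g(v)$ be the fraction of $V_k$ paired with $v$ in $E_{bk}$. Then $\|f\|_1,\|g\|_1\le3M/z$. By (6), the probability is at most $(4/W)f^TP_{ab}\,g\lesssim\rho$. ∎

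Finally, we show that $\Omega(1/\varepsilon)$ factors are necessary in Theorem 3. Take $Z=N$ and $M=N^{1-\varepsilon}$. For a chain of area $O(N)$, cut the entry list of each factor, and the output rectangle, into $O(N/M)$ pieces that each fill a small fraction of memory. For each choice of one piece from every factor and one output piece, load the pieces and update the output piece row by row. This costs $O(M(N/M)^{k+1})=O(N^{1+k\varepsilon})$. By Lemma 1 the general problem has cost $\tilde O(N^{1+k\varepsilon})$, which is polynomially below $N\sqrt Z$ when $k<1/(2\varepsilon)$.
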